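# Hierarchical Bayesian models and sparsity: the sharp global rate of the IAS algorithm and a dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative alternating sequential (IAS) algorithm computes the maximum *a posteriori* (MAP) estimate for a linear inverse problem with a conditionally Gaussian prior and gamma-distributed variances. Calvetti, Somersalo and Strang proved that it converges linearly near the minimizer, with an unspecified factor. We prove that for every matrix, data vector and initial variance, each iteration after the first multiplies the energy error by at most
$$\rho=\Big(1-\eta/\max_j\widehat\theta_j\Big)^{1/2},$$
where $\eta>0$ is the focality parameter and $\widehat\theta$ is the MAP variance. No smaller function of $\rho$ has this property.

We then refine the mesh, for finitely many measurements of a periodic source in $d$ dimensions through a $C^2$ kernel, with $\eta$ proportional to the cell volume. For $d\leqslant2$, we bound $\rho$ away from one explicitly and independently of the mesh. For $d\geqslant3$ this can fail, because the variance in the continuum problem can develop point masses. For a $C^3$ kernel and a $C^2$ initial variance, and under a nondegeneracy condition, the energy error of the continuum iteration after $k$ steps is $(dM+o(1))/k$, where $M$ is the sum of the point masses. If $M>0$, no error bound of order $o(1/k)$ holds uniformly in the mesh.

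Keywords: global convergence rate, Bayesian hypermodel, iteratively reweighted least squares, mesh independence

## 1. Introduction

Suppose that a vector $x\in\mathbb R^n$, believed to be sparse, is to be estimated from data $b=\mathsf Ax+\epsilon\in\mathbb R^m$ with Gaussian noise. One way to express the belief is to give the components $x_j$ centered Gaussian priors whose variances $\theta_j$ follow gamma distributions with shape parameter $3/2+\eta$, $\eta>0$. After the noise is whitened and the scale parameters are absorbed in $\mathsf A$, the MAP estimate $(\widehat x,\widehat\theta)$ minimizes
$$E(x,\theta)=\frac12\|b-\mathsf Ax\|^2+\sum_{j=1}^n\Big(\frac{x_j^2}{2\theta_j}+\theta_j-\eta\log\theta_j\Big).\tag{1}$$
The IAS algorithm minimizes (1) in $x$ and in $\theta$ by turns. It is an iteratively reweighted least squares (IRLS) method, and for small $\eta$ it approximates $\ell_1$ regularization.

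Convergence to the unique minimizer was established in [2], and the rate was studied by Calvetti, Somersalo and Strang [3, theorem 4.2]. They showed that near the minimizer, the error in $x$ contracts by some factor $\mu<1$ in the Mahalanobis norm of $\widehat\theta$, and that the error in $\theta$ outside the support of $\widehat x$ is of second order. This leaves open what happens far from the minimizer, how large the factor is, and whether it stays below one when the discretization is refined.

Partial answers are known for related schemes. Beck [1] proved a global $O(1/k)$ bound for IRLS with fixed smoothing. Under a null space property, and with adaptive smoothing, IRLS for basis pursuit converges linearly, locally by [6] and globally by [11]. Chan and Mulet [4] proved linear convergence of the lagged diffusivity iteration in finite dimensions. The closest results are the global energy contractions for the Kačanov iteration due to Diening *et al* [8] and to Heid and Süli [10]. The factor in [10, theorem 3.2] is $1-1/(4Q)$, where $Q\geqslant1$ compares the weights with the curvature of the integrand over a range depending on the current iterate. Its iterate-independent form needs the curvature to be bounded away from zero, which is not the case for (1).

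Our first result, theorem 3.3, determines the exact worst-case factor. If $G_k$ is the energy error after $k$ iterations, then for every $\mathsf A$, $b$ and initial variance,
$$G_{k+1}\leqslant\rho\,G_k\quad(k\geqslant1),\qquad\rho=\Big(1-\frac{\eta}{\max_j\widehat\theta_j}\Big)^{1/2}\leqslant\Big(1+\frac{8\eta}{\|b\|^2}\Big)^{-1/2}.$$
The factor depends on the minimizer only, and it cannot be lowered. Both assertions of [3, theorem 4.2] follow, in global form and with explicit constants. As in [1, 11], we compare an iterate with a point on the segment joining it to the minimizer. What is new is a pair of sharp pointwise inequalities, one for each half of the iteration.

The remaining results concern mesh refinement on the $d$-dimensional torus, with a fixed $C^2$ measurement kernel and with $\eta$ proportional to the cell volume. For $d\leqslant2$, we bound $1-\rho$ from below uniformly in the mesh (theorem 4.1). In the continuum, the energy converges linearly exactly when $\widehat\theta$ is bounded (proposition 4.3). For $d\geqslant3$, the optimal variance may contain point masses, of total mass $M$. Under the smoothness and nondegeneracy hypothesis (H) of section 4.2, we prove that
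$$\lim_{k\to\infty}kG_k=dM$$
for the continuum iteration (theorem 4.7), and we transfer this obstruction to fine grids.

The role of the dimension in the existence of point masses is known from maximum entropy spectral estimation [12, 13]. Their gradual formation resembles condensation in Kingman's model [7]. For multiplicative gradient methods on measures, Chizat [5] proved an $O(\log k/k)$ bound, and we borrow the entropy potential used there and in [14]. To our knowledge, neither the dimension threshold for the convergence rate nor the exact constant $dM$ has been obtained before.

Section 2 sets up the model and an identity for the energy error. Section 3 proves the global rate, section 4 treats mesh refinement, and section 5 contains two examples.

## 2. Hierarchical Bayesian model

To treat all meshes and their limit together, let $\Omega$ be a compact metric space, $\nu$ a finite Borel measure with full support, and $a:\Omega\to\mathbb R^m$ a continuous kernel. Integrals are over $\Omega$ and with respect to $\nu$ unless otherwise indicated. We set
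$$\mathsf Ax=\int ax,\qquad E(x,\theta)=\frac12\|b-\mathsf Ax\|^2+\int\Big(\frac{x^2}{2\theta}+\theta-\eta\log\theta\Big),$$
for bounded measurable $x,\theta$ with $\inf\theta>0$. The functional $E$ is jointly convex. We assume that $a^{\mathsf T}b\not\equiv0$, since otherwise every iterate $x^k$ vanishes. Three cases are of interest.

- **Matrix case.** $\Omega=\{1,\dots,n\}$, $\nu$ is the counting measure, and $a(j)$ is the $j$th column of $\mathsf A$. This is (1).
- **Continuum case.** $\Omega=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the Lebesgue measure.
- **Grid case.** $\Omega=N^{-1}\mathbb Z^d/\mathbb Z^d$, and each point has mass $N^{-d}$.

Up to an additive constant in $E$, the grid case is the matrix case with columns $a(t_j)$, unknowns $N^{-d}x(t_j)$ and $N^{-d}\theta(t_j)$, and focality parameter $\eta N^{-d}$.

### 2.1. The IAS algorithm

Throughout, we write $y=x/\sqrt2$, and $u_r=a^{\mathsf T}r/\sqrt2$ for $r\in\mathbb R^m$. Starting from a positive continuous $\theta^0$, the algorithm computes
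$$x^{k+1}=\operatorname{argmin}_xE(x,\theta^k),\qquad\theta^{k+1}=\operatorname{argmin}_\theta E(x^{k+1},\theta).$$
With $r^k=b-\mathsf Ax^{k+1}$ and $u^k=u_{r^k}$, the optimality conditions are
$$y^{k+1}=\theta^ku^k,\qquad\theta^{k+1}=f(y^{k+1}),\qquad f(y)=\frac\eta2+\sqrt{\frac{\eta^2}4+y^2}.$$
We shall use the relations
$$y^2=f(y)\big(f(y)-\eta\big),\qquad\max\{\eta,\ |y|+\eta/2\}\leqslant f(y)\leqslant|y|+\eta.\tag{2}$$

### 2.2. The energy error

On the convex set $\mathcal C=\{r:\|u_r\|_\infty\leqslant1\}$, define the dual functional
$$\mathcal D(r)=b^{\mathsf T}r-\frac12\|r\|^2+\eta\int\log(1-u_r^2).$$
It is upper semicontinuous and strongly concave, and $\mathcal D(0)=0$. It therefore has a unique maximizer $\widehat r$. We put
$$\widehat u=u_{\widehat r},\qquad\rho=\|\widehat u\|_\infty,\qquad\widehat\theta=\frac\eta{1-\widehat u^2},\qquad\widehat y=\widehat\theta\,\widehat u,\qquad\widehat x=\sqrt2\,\widehat y.$$
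Since $\mathcal D(\widehat r)$ is finite, $|\widehat u|<1$ almost everywhere. In particular, $\rho<1$ when $\Omega$ is finite. The next lemma is the analogue of [13, theorem 2.1].

**Lemma 2.1.** *The function $\widehat\theta$ is integrable. There are finitely many points $t_\ell$ with $|\widehat u(t_\ell)|=1$, none if $\rho<1$, and numbers $\sigma_\ell\geqslant0$ such that*
$$b-\widehat r=\mathsf A\widehat x+\sqrt2\sum_\ell\sigma_\ell\,\widehat u(t_\ell)a(t_\ell).\tag{3}$$
*Moreover, $\rho>0$, $\|\widehat r\|\leqslant\|b\|$, and $M=\sum_\ell\sigma_\ell$ satisfies*
$$\int\widehat\theta\,\widehat u^2+M=\frac12\widehat r^{\mathsf T}(b-\widehat r)\leqslant\frac{\|b\|^2}8.\tag{4}$$

**Proof.** Let $\|u_r\|_\infty<1$. The difference quotients of $\log(1-u^2)$ along the segment from $\widehat r$ to $r$ increase as the step decreases, and they are bounded below by $\log(1-u_r^2)$. Monotone convergence gives
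$$(b-\widehat r)^{\mathsf T}(r-\widehat r)-2\int\widehat y\,(u_r-\widehat u)\leqslant0.$$
The choice $r=0$ shows that $\widehat\theta=\eta+\widehat\theta\,\widehat u^2$ is integrable. The inequality then says that $b-\widehat r-\mathsf A\widehat x$ lies in the normal cone of $\mathcal C$ at $\widehat r$.

The set $\mathcal C$ is defined by a compact family of linear inequalities, all strict at the origin. Its normal cone is therefore generated by the vectors $\widehat u(t)a(t)$ with $|\widehat u(t)|=1$, which proves (3). The inner product of (3) with $\widehat r$ gives (4), and hence $\|\widehat r\|\leqslant\|b\|$. If $\rho$ were zero, (3) would give $b=\widehat r$ and $a^{\mathsf T}b\equiv0$. □

Let $h(s)=s-1-\log s=\int_1^s(\tau-1)\tau^{-1}\,\mathrm d\tau$. This function satisfies
$$\frac{(s-1)^2}{2\max\{1,s\}}\leqslant h(s)\leqslant\frac{(s-1)^2}{2\min\{1,s\}},\qquad h(s)+h(1/s)=\frac{(s-1)^2}s.\tag{5}$$
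We define
$$e(y,\theta)=\frac{(y-\theta\widehat u)^2}\theta+\eta\,h(\theta/\widehat\theta),\qquad\widehat E=\mathcal D(\widehat r)+\eta(1-\log\eta)\nu(\Omega).$$

**Lemma 2.2.** *We have $\widehat E=\inf E$ and*
$$E(x,\theta)-\widehat E=\frac12\|b-\mathsf Ax-\widehat r\|^2+\int e(y,\theta).\tag{6}$$
*If $\rho<1$, then $(\widehat x,\widehat\theta)$ is the unique minimizer of $E$.*

**Proof.** Identity (6) follows by expanding the squares and using $\widehat r^{\mathsf T}\mathsf Ax=2\int y\widehat u$ and $\eta/\widehat\theta=1-\widehat u^2$. Together with (3), it proves the last statement.

In general, take $\theta=\min\{\widehat\theta,T\}+\varphi_T$ and $y=\theta\widehat u$, where $\varphi_T$ spreads each mass $\sigma_\ell$ uniformly over the ball of radius $1/T$ about $t_\ell$. As $T\to\infty$, the first term in (6) tends to zero by (3). So does the second, because
$$e(y,\theta)\leqslant(1-\widehat u^2)\varphi_T+\eta\log^+(\widehat\theta/T).\qquad\square$$

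Thus, for $\rho=1$, the optimal variance consists of the density $\widehat\theta$ and the point masses $\sigma_\ell$. We denote the errors after full steps and half steps by
$$G_k=E(x^k,\theta^k)-\widehat E,\qquad g_k=E(x^{k+1},\theta^k)-\widehat E,$$
so that $G_{k+1}\leqslant g_k\leqslant G_k$. Comparison with $x=0$, and $\mathcal D(\widehat r)\geqslant0$, give
$$G_1\leqslant\frac12\|b\|^2+\eta\int h(\theta^0/\eta).\tag{7}$$
With $\varepsilon_k=\|r^k-\widehat r\|$ and $v^k=u^k-\widehat u$, identity (6) becomes
$$g_k=\frac12\varepsilon_k^2+\int\theta^k(v^k)^2+\eta\int h(\theta^k/\widehat\theta).\tag{8}$$
Finally, subtracting $b-r^k=\mathsf Ax^{k+1}$ from (3) and taking the inner product with $r^k-\widehat r$, we obtain
$$\varepsilon_k^2=-2\int(y^{k+1}-\widehat y)v^k+2\sum_\ell\sigma_\ell\,\widehat u(t_\ell)v^k(t_\ell).\tag{9}$$

## 3. Convergence rate

In this section $\rho<1$. The following two lemmas concern a fixed point of $\Omega$, so that $\widehat u\in[-\rho,\rho]$, $\widehat\theta$ and $\widehat y$ are numbers. The first lemma controls the update of $x$.

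**Lemma 3.1.** *If $y\in\mathbb R$ and $\theta=f(y)$, then*
$$e\big(\rho y+(1-\rho)\widehat y,\theta\big)\leqslant\frac{1+\rho}2\,e(y,\theta).$$

**Proof.** Put $w=y/\theta\in(-1,1)$, $\alpha=y-\theta\widehat u$ and $\zeta=(\widehat u+w)/(1-\widehat u^2)$. From $\theta(1-w^2)=\eta=\widehat\theta(1-\widehat u^2)$, we get $\widehat\theta-\theta=-\alpha\zeta$. Hence
$$\rho y+(1-\rho)\widehat y-\theta\widehat u=\alpha\big(\rho-(1-\rho)\widehat u\zeta\big),$$
and, by (5),
$$\eta h(\theta/\widehat\theta)\leqslant\eta\frac{(\theta-\widehat\theta)^2}{\theta\widehat\theta}=(1-\widehat u^2)\zeta^2\frac{\alpha^2}\theta.$$
It is therefore enough to show that
$$\big(\rho-(1-\rho)\widehat u\zeta\big)^2+\frac{1-\rho}2(1-\widehat u^2)\zeta^2\leqslant\frac{1+\rho}2.$$
The left side is convex in $\zeta$, so we need only check the endpoints $w=\pm1$. There, with $c=\pm\widehat u$,
$$\widehat u\zeta=\frac c{1-c},\qquad(1-\widehat u^2)\zeta^2=\frac{1+c}{1-c},$$
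and the inequality reads $q^2\leqslant q$ for $q=(\rho-c)/(1-c)$. It holds because $c\leqslant\rho<1$. □

The second lemma controls the update of $\theta$.

**Lemma 3.2.** *If $y\in\mathbb R$, $\theta\geqslant\eta$ and $\bar\theta=\rho\theta+(1-\rho)\widehat\theta$, then*
$$e(y,\bar\theta)\leqslant\frac{2\rho}{1+\rho}\,e(y,\theta)+\frac{2(1-\rho)}\rho\,(y-\widehat y)\Big(\frac y\theta-\widehat u\Big).$$

**Proof.** Put $\alpha=y-\theta\widehat u$ and $s=\theta/\widehat\theta$. For $\tau>0$ write $\bar\tau=\rho\tau+1-\rho$, so that $\bar\theta=\widehat\theta\bar s$. We have
$$y-\widehat y=\alpha+(s-1)\widehat y,\qquad y-\bar\theta\widehat u=\alpha+(1-\rho)(s-1)\widehat y.$$
The right side of the claim minus the left side therefore equals
$$P\alpha^2+2Q\alpha(s-1)\widehat y-\frac{(1-\rho)^2(s-1)^2\widehat y^2}{\bar\theta}+\frac{\eta K(s)}{1+\rho},\tag{10}$$
where $K(s)=2\rho h(s)-(1+\rho)h(\bar s)$ and
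$$P=\frac2{\rho(1+\rho)\theta}-\frac1{\bar\theta}\geqslant\frac{2(1-\rho)}{\rho(1+\rho)s\bar\theta},\qquad Q=\frac{1-\rho}{\rho\theta}-\frac{1-\rho}{\bar\theta}=\frac{(1-\rho)^2}{\rho s\bar\theta}.$$
We minimize over $\alpha$ and use
$$\frac{Q^2}P\leqslant\frac{(1-\rho)^2(1-\rho^2)}{2\rho s\bar\theta},\qquad\widehat y^2\leqslant\frac{\widehat\theta\eta\rho^2}{1-\rho^2}.$$
This shows that (10) is at least
$$\frac\eta{1+\rho}\Big\{K(s)-\rho(1-\rho)\frac{(s-1)^2}{\bar s}\Big(\rho+\frac{1-\rho^2}{2s}\Big)\Big\}.$$
Since $\theta\geqslant\eta$, we have $s\geqslant1-\rho^2$, and so $(1-\rho^2)/s\leqslant c$ with $c=\min\{1,1/s\}$. Differentiation verifies that
$$K(s)=\rho(1-\rho)\int_1^s\frac{\tau-1}{\bar\tau}\Big(\rho+\frac2\tau\Big)\mathrm d\tau,\qquad\frac{(s-1)^2}{\bar s}=\int_1^s\frac{\tau-1}{\bar\tau}\Big(1+\frac1{\bar\tau}\Big)\mathrm d\tau.$$
It remains to see that $(\rho+c/2)(1+1/\bar\tau)\leqslant\rho+2/\tau$ for $\tau$ between $1$ and $s$. This holds because each of $\rho/\bar\tau$, $c$ and $c/\bar\tau$ is at most $1/\tau$. □

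Combining the lemmas gives the global rate.

**Theorem 3.3.** *Assume that $\rho<1$. For every initial variance and every $k\geqslant1$,*
$$g_k\leqslant\frac{1+\rho}2G_k,\qquad G_{k+1}\leqslant\frac{2\rho}{1+\rho}g_k,\qquad\text{and hence}\qquad G_{k+1}\leqslant\rho\,G_k.$$
*In the matrix case the assumption always holds, and*
$$\rho=\Big(1-\eta/\max_j\widehat\theta_j\Big)^{1/2}\leqslant\big(1+8\eta/\|b\|^2\big)^{-1/2}.$$
*The factor is sharp: given $\eta>0$, $0<\rho'<\rho<1$ and $k_0$, there are a problem with this value of $\rho$ and an initial variance such that $G_{k+1}>\rho'G_k$ for $1\leqslant k\leqslant k_0$.*

**Proof.** By (3), the first term in (6) is $\frac12\|\mathsf A(x-\widehat x)\|^2$. Replacing $x^k$ by $\rho x^k+(1-\rho)\widehat x$ multiplies it by $\rho^2\leqslant(1+\rho)/2$. Since $x^{k+1}$ minimizes $E(\cdot,\theta^k)$, lemma 3.1 gives the first inequality.

Next, $\theta^k\geqslant\eta$, and $\theta^{k+1}$ minimizes $E(x^{k+1},\cdot)$. Lemma 3.2 and (9) give
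$$G_{k+1}\leqslant\frac{\varepsilon_k^2}2+\frac{2\rho}{1+\rho}\int e(y^{k+1},\theta^k)-\frac{1-\rho}\rho\varepsilon_k^2.$$
As $1-2(1-\rho)/\rho\leqslant2\rho/(1+\rho)$, the second inequality follows. In the matrix case, (4) gives $\eta\rho^2/(1-\rho^2)\leqslant\|b\|^2/8$, which is the stated bound on $\rho$.

For sharpness, take $m=n=1$, $\mathsf A=\lambda>0$ and $b=\sqrt2(\rho/\lambda+\lambda\widehat y)$, where $\widehat y=\eta\rho/(1-\rho^2)$. Then $\widehat u=\rho$ and
$$u^k=\frac{\rho+\lambda^2\widehat y}{1+\lambda^2\theta^k}.$$
Fix $\theta^0=T$ and let $\lambda\to0$. The iteration converges to $y^{k+1}=\rho\theta^k$, $\theta^{k+1}=f(y^{k+1})$, and $G_k$ converges to $e(y^k,\theta^k)$. Now let $T\to\infty$. By (2), both $y^k/T$ and $\theta^k/T$ tend to $\rho^k$, so that $e(y^k,\theta^k)/T\to2(1-\rho)\rho^k$. The ratios $G_{k+1}/G_k$ thus tend to $\rho$. □

We now return to the Mahalanobis norms $\|x\|_\theta^2=\sum_jx_j^2/\theta_j$ used in [3].

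**Corollary 3.4.** *In the matrix case, for all $k\geqslant1$,*
$$\|x^k-\widehat x\|_{\widehat\theta}^2\leqslant\frac{16(1+G_1/\eta)G_1}{1-\rho^2}\,\rho^{k-1},\qquad\|x^{k+1}-\widehat x\|_{\theta^k}\leqslant\rho\,\|x^k-\widehat x\|_{\theta^k},$$
*and*
$$\sum_{j:\,\widehat x_j=0}|\theta_j^k-\widehat\theta_j|\leqslant\frac12\|x^k-\widehat x\|_{\widehat\theta}^2.$$
*As $k\to\infty$,*
$$\|x^{k+1}-\widehat x\|_{\widehat\theta}\leqslant\Big(\frac{2\rho^2}{1+\rho^2}+o(1)\Big)\|x^k-\widehat x\|_{\widehat\theta}.$$

**Proof.** Let $s=\theta^k/\widehat\theta$. Since $h(s)\geqslant s/2-1$, every component of $s$ is at most $S=2(1+G_1/\eta)$. By (5),
$$\frac{(y^k-\widehat y)^2}{\widehat\theta}\leqslant2s\frac{(y^k-\theta^k\widehat u)^2}{\theta^k}+2\widehat\theta(s-1)^2\leqslant\frac{4S}{1-\rho^2}\,e(y^k,\theta^k).$$
Summation and theorem 3.3 give the first bound.

For the second we use an orthogonality argument, as in the local analysis of [6]. We have $\theta^kv^k=y^{k+1}-\widehat y-\widehat u(\theta^k-\widehat\theta)$. Hence (9) and the Cauchy–Schwarz inequality yield
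$$\|y^{k+1}-\widehat y\|_{\theta^k}\leqslant\big\|\widehat u\,\big(f(y^k)-f(\widehat y)\big)\big\|_{\theta^k}.$$
Since $|f'|\leqslant1$, the second bound follows. So does the asymptotic one, because $f'(\widehat y)=2\widehat u/(1+\widehat u^2)$ and $\theta^k\to\widehat\theta$.

Finally, if $\widehat x_j=0$, then $\widehat\theta_j=\eta$, and $0\leqslant\theta_j^k-\eta\leqslant(y_j^k)^2/\eta$ by (2). □

**Remark 3.5.** On fine grids, $\rho$ also determines the local rate of each individual problem. By [3, section 4], the linearized iteration is similar to $(\mathsf I+\mathsf B)^{-1}\mathsf W$, where $\mathsf W=\operatorname{diag}(2\widehat u_j^2/(1+\widehat u_j^2))$ and $\mathsf B$ is positive semidefinite of rank at most $m$. Its eigenvalues are those of $\mathsf W^{1/2}(\mathsf I+\mathsf B)^{-1}\mathsf W^{1/2}$, which equals $\mathsf W$ minus a positive semidefinite matrix of rank at most $m$. The spectral radius thus lies between the largest and the $(m+1)$th largest diagonal entry of $\mathsf W$. For a fixed Lipschitz kernel on the torus, it is $2\rho^2/(1+\rho^2)-O(1/N)$.

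## 4. Mesh refinement

The *a priori* bound on $\rho$ in theorem 3.3 tends to one when the focality parameter is $\eta N^{-d}$. Whether $\rho$ itself does so depends on the dimension. In this section $a\in C^2(\mathbb T^d;\mathbb R^m)$, and $b$ and $\eta$ are fixed.

### 4.1. Dimensions one and two

The proof of the following theorem quantifies the integrability argument that excludes singular spectra in [12, 13].

**Theorem 4.1.** *Let*
$$L=1+\frac{\|b\|^2}{8\eta},\qquad\kappa=\max\Big\{1,\ \|b\|\sup_{t,\,|s|=1}\|\partial_s^2a(t)\|\Big\}.$$
*In the continuum and on every grid, $\rho\leqslant1-\gamma_d$ for $d=1,2$, where*
$$\gamma_1=\frac1{7\kappa L^2},\qquad\gamma_2=\mathrm e^{-3\kappa L}.$$
*Consequently, $G_{k+1}\leqslant(1-\gamma_d)G_k$ for every initial variance and all $k\geqslant1$. For $\theta^0=\eta$, we have $G_k\leqslant\frac12\|b\|^2(1-\gamma_d)^{k-1}$.*

**Proof.** Put $\gamma=1-\rho$. Changing the sign of $b$ if necessary, choose $t_*\in\Omega$ with $\widehat u(t_*)=\rho$. The function $\widehat u=a^{\mathsf T}\widehat r/\sqrt2$ is defined on the whole torus, and its second directional derivatives are bounded by $\kappa$.

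Represent $s\in\Omega$ by a point of $[0,1)^d$. Since $t_*-s\in\Omega$,
$$\widehat u(t_*+s)\geqslant2\rho-\widehat u(t_*-s)-\kappa|s|^2\geqslant\rho-\kappa|s|^2,$$
and so $1-\widehat u(t_*+s)^2\leqslant2(\gamma+\kappa|s|^2)$. By (4), $\int\widehat\theta\leqslant\eta L$. Therefore
$$2L\geqslant\int\frac{\mathrm d\nu(s)}{\gamma+\kappa|s|^2}\geqslant\int_{[0,1)^d}\frac{\mathrm ds}{\gamma+\kappa|s|^2}.$$
On a grid, the last step holds because the integrand is largest at the lower corner of each cell.

For $d\leqslant2$, the last integral diverges if $\gamma=0$. Otherwise it is at least $\pi/(4\sqrt{\kappa\gamma})$ for $d=1$, and at least $(\pi/4\kappa)\log(1/\gamma)$ for $d=2$. This gives $\gamma\geqslant\gamma_d$. Theorem 3.3 and (7) complete the proof. □

### 4.2. Higher dimensions

We now work in the continuum. Constants denoted by $c$ and $C$ are positive and may depend on $a$, $b$, $\eta$ and $\theta^0$, but not on $k$ or on the radius $\delta$ used below. Put
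$$\xi^k=\frac{\theta^{k+1}}{\theta^k},\qquad D_k=\int\theta^k(\xi^k-1)^2.$$

**Lemma 4.2.** *The integrals $\int\theta^k$ are bounded, $G_k\to0$, and $\sum_kD_k<\infty$.*

**Proof.** The first claim holds because the energy decreases and $\theta-\eta\log\theta\geqslant\theta/2-C$.

Fix a pair $(x,\theta)$ and $0<s<1$. We expand $E(x^k+s(x-x^k),\theta^k)$ in $s$, and use joint convexity and the stationarity of $\theta^k$ to bound the linear term. This gives
$$G_{k+1}\leqslant(1-s)G_k+s\big(E(x,\theta)-\widehat E\big)+s^2\Big(\frac12\|\mathsf A(x-x^k)\|^2+\int\frac{(y-y^k)^2}{\theta^k}\Big).$$
The coefficient of $s^2$ is bounded in $k$, because $\theta^k\geqslant\max\{\eta,|y^k|\}$. Letting $k\to\infty$ and then $s\to0$, we get $\lim G_k\leqslant E(x,\theta)-\widehat E$. By lemma 2.2, $G_k\to0$.

Finally, for $k\geqslant1$, (2) gives
$$g_k-G_{k+1}=\int\big(\theta^k(\xi^k-1)^2-\eta h(\xi^k)\big).$$
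This is at least $D_k/2$, by (5) and $\eta\leqslant\theta^k\min\{1,\xi^k\}$. Hence $D_k\leqslant2(g_k-g_{k+1})$. □

By (8), $\varepsilon_k\to0$. The function $v^k$ and its first two derivatives are $O(\varepsilon_k)$ uniformly.

**Proposition 4.3.** *In the continuum case, the energy error converges linearly if and only if $\rho<1$. If $\rho=1$, then $g_k>0$ for all $k$, and $G_k^{1/k}\to1$.*

**Proof.** By theorem 3.3, we may assume that $\rho=1$. Then $\|u^k\|_\infty\to1$. By (2), $T_k=\|\theta^k\|_\infty$ satisfies $T_{k+1}\leqslant\|u^k\|_\infty T_k+\eta$, so that $\log T_k=o(k)$.

If $|\widehat u(t_*)|=1$, then $1-\widehat u^2\leqslant C|t-t_*|^2$. Thus $\widehat\theta\geqslant2T_k$ on a ball of radius $cT_k^{-1/2}$, and (8) gives $g_k\geqslant cT_k^{-d/2}$. □

To find the exact rate when $\rho=1$, we assume the following for the rest of this section.

**(H)** *The dimension is $d\geqslant3$, $a\in C^3$ and $\theta^0\in C^2$. The set $\{|\widehat u|=1\}$ consists of points $t_1,\dots,t_p$, $p\geqslant1$. The Hessian of $\widehat u$ is nonsingular at these points, and $a(t_1),\dots,a(t_p)$ are linearly independent.*

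The masses $\sigma_\ell$ in (3) are then unique; some may vanish. Near each $t_\ell$ we use affine coordinates $z$, centered at $t_\ell$, in which
$$1-\widehat u^2=|z|^2+O(|z|^3),\qquad-\Delta\log|\widehat u|=d+O(|z|).$$
Gradients, Laplacians and the balls $B_\ell(\delta)=\{|z|<\delta\}$ refer to these coordinates, in which $\nu$ has constant density. Fix $\delta_0<1$ so small that the balls $B_\ell(\delta_0)$ are disjoint, and that $|\widehat u|\geqslant1/2$ and $1-\widehat u^2\geqslant|z|^2/2$ on them.

We first locate the mass of $\theta^k$.

**Lemma 4.4.** *For $0<\delta\leqslant\delta_0$,*
$$\Big|\int_{B_\ell(\delta)}\theta^k-\sigma_\ell\Big|\leqslant C\Big(\delta+\Big(\frac{g_k}\delta\Big)^{1/2}+\frac{g_k}{\delta^2}\Big).$$

**Proof.** Comparing (3) with $b-r^k=\sqrt2\int\theta^ku^ka$, we find that
$$\int(\theta^k-\widehat\theta)\,\widehat ua-\sum_\ell\sigma_\ell\,\widehat u(t_\ell)a(t_\ell)=O(\varepsilon_k)=O(g_k^{1/2}).$$
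Outside the balls $B_\ell(\delta)$, we have $\widehat\theta\leqslant C\delta^{-2}$ and, since $d\geqslant3$, $\int\widehat\theta^2\leqslant C/\delta$. By (5), $|s-1|\leqslant\sqrt{2h(s)}+2h(s)$. Together with (8), this bounds the integral of $|\theta^k-\widehat\theta|$ outside the balls by $C((g_k/\delta)^{1/2}+g_k/\delta^2)$.

Inside $B_\ell(\delta)$, the integral of $\widehat\theta$ is $O(\delta)$, and $\widehat ua=\widehat u(t_\ell)a(t_\ell)+O(\delta)$. The claim follows from linear independence. □

The next lemma limits the speed at which this mass can concentrate.

**Lemma 4.5.** *For large $k$,*
$$-\Delta\log\theta^k\leqslant dk+C\Big(1+k|z|+\sum_{i<k}\varepsilon_i\Big)\quad\text{on }B_\ell(\delta_0),$$
*and $\theta^k\leqslant Ck^{d/2}$ on $B_\ell(\delta_0/2)$.*

**Proof.** All $\theta^k$ are of class $C^2$. For large $k$, we have $|u^k|\geqslant1/4$ and $-\Delta\log|u^k|\leqslant d+C(|z|+\varepsilon_k)$ on the ball. Write
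$$\log\theta^{k+1}=\phi(\log\theta^k+\log|u^k|),\qquad\phi(s)=\log f(\mathrm e^s).$$
The inverse of $\phi$ is $w\mapsto\frac12(w+\log(\mathrm e^w-\eta))$, which is concave with derivative at least one. Hence $\phi''\geqslant0$ and $0\leqslant\phi'\leqslant1$. By the chain rule,
$$(-\Delta\log\theta^{k+1})^+\leqslant(-\Delta\log\theta^k)^++d+C(|z|+\varepsilon_k),$$
and summation gives the first claim.

In particular, $\log\theta^k+Ck|z-z_0|^2$ is subharmonic for every $z_0\in B_\ell(\delta_0/2)$, and so is its exponential. The mean value inequality on the ball of radius $k^{-1/2}$ about $z_0$ gives $\theta^k(z_0)\leqslant Ck^{d/2}\int\theta^k$. □

For the upper bound on the error, we introduce the weighted entropy potential
$$\Psi_k=2\sum_\ell\sigma_\ell\log\theta^k(t_\ell)-\int(1+\widehat u^2)\,\widehat\theta\,h(\theta^k/\widehat\theta).$$
It is finite, since $\widehat\theta\log\widehat\theta$ is integrable. By lemma 4.5,
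$$\Psi_k\leqslant dM\log k+C.\tag{11}$$

**Lemma 4.6.** *For large $k$,*
$$g_k\leqslant\Psi_{k+1}-\Psi_k+C\big(D_k+g_k^{6/5}\big).$$

**Proof.** We omit the index $k$ where no confusion is possible.

*Step 1: the increment of $\Psi$.* For large $k$, we have $\xi\geqslant c$ everywhere. Indeed, $\xi\geqslant\max\{|u|,\eta/\theta\}$ by (2). Where $|\widehat u|\geqslant1/2$, the first quantity is bounded below. Elsewhere, eventually $\theta^{k+1}\leqslant\frac34\theta^k+\eta$, so $\theta^k$ stays bounded.

A direct computation gives
$$\Psi_{k+1}-\Psi_k=2\sum_\ell\sigma_\ell\log\xi(t_\ell)+\int(1+\widehat u^2)\big[(\widehat\theta-\theta)(\xi-1)-\widehat\theta h(\xi)\big].\tag{12}$$
By (2), $\xi-u^2/\xi=\eta/\theta$. Subtracting $1-\widehat u^2=\eta/\widehat\theta$, we get
$$\Big(1+\frac{u^2}\xi\Big)(\xi-1)=u^2-\widehat u^2+\frac\eta\theta-\frac\eta{\widehat\theta}.\tag{13}$$
Replacing $u^2/\xi$ by $\widehat u^2$ on the left causes an error of at most $C|\xi-1|(|v|+|\xi-1|)$. Also $h(\xi)\leqslant C(\xi-1)^2$, and at the points $t_\ell$,
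$$2\log\xi\geqslant\log u^2\geqslant u^2-\widehat u^2-Cv^2.$$

To sum the leading terms, note that
$$2(\theta u-\widehat\theta\widehat u)v=(\theta-\widehat\theta)(u^2-\widehat u^2)+(\theta+\widehat\theta)v^2,\qquad2\widehat uv=u^2-\widehat u^2-v^2.$$
Inserted in (9), these identities yield
$$\int(\widehat\theta-\theta)(u^2-\widehat u^2)+\sum_\ell\sigma_\ell(u^2-\widehat u^2)(t_\ell)\geqslant\varepsilon^2+\int\theta v^2.$$
Furthermore, by (5),
$$(\widehat\theta-\theta)\Big(\frac\eta\theta-\frac\eta{\widehat\theta}\Big)=\eta h(\theta/\widehat\theta)+\eta h(\widehat\theta/\theta).$$
We substitute these relations in (12), use (8), and bound the terms containing $|\xi-1||v|$ by Young's inequality, recalling that $\int(\theta+\widehat\theta)v^2\leqslant C\varepsilon^2$. The result is
$$\Psi_{k+1}-\Psi_k\geqslant g+\frac{\varepsilon^2}4+\eta\int h(\widehat\theta/\theta)-C_1\Big(D+\int\widehat\theta(\xi-1)^2+\sum_\ell\sigma_\ell v(t_\ell)^2\Big)\tag{14}$$
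for a fixed constant $C_1$.

*Step 2: the integral in the error term.* Let $K\geqslant6$. The set $\{\widehat\theta\leqslant K\theta\}$ contributes at most $KD$ to $\int\widehat\theta(\xi-1)^2$. Its complement $U$ is contained in $U_K=\{1-\widehat u^2<1/K\}$, because $\theta\geqslant\eta$.

On $U_K$, eventually $|u^k|\geqslant1-2/K$, and so $\theta^{k+1}\geqslant(1-2/K)\theta^k+\eta/2$. Hence $\eta/\theta\leqslant5/K$ on $U_K$ for large $k$. On $U$, we also have $\widehat\theta/\theta\leqslant2h(\widehat\theta/\theta)$, and $|\xi-1|\leqslant C\varepsilon+\eta/\theta$ by (13). Therefore
$$\int_U\widehat\theta(\xi-1)^2\leqslant C\varepsilon^2\int_{U_K}\widehat\theta+\frac{20}K\,\eta\int h(\widehat\theta/\theta),$$
with $C$ independent of $K$. Since $\widehat\theta$ is integrable, we can fix $K$ so large that $C_1$ times this bound is absorbed by the second and third terms on the right of (14).

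*Step 3: the point values.* Let $\sigma_\ell>0$, and take $\delta=g^{2/5}$. By lemma 4.4, $\int_{B_\ell(\delta)}\theta\geqslant\sigma_\ell/2$ for large $k$. On this ball, $u$ and $\widehat u$ have the same sign, and $0\leqslant\xi-|u|\leqslant\eta/\theta$ by (2). Thus, at each of its points,
$$|v(t_\ell)|\leqslant|v|+C\delta\varepsilon\leqslant|\xi-1|+\eta/\theta+C\delta^2+C\delta\varepsilon.$$
We square, multiply by $\theta$ and integrate over the ball. Using $\theta\geqslant\eta$ and $d\geqslant3$, we obtain
$$\sigma_\ell v(t_\ell)^2\leqslant C\big(D+\delta^d+\delta^4+\delta^2g\big)\leqslant C\big(D+g^{6/5}\big).$$
Together with (14) and step 2, this proves the lemma. □

The lemmas now give the exact rate.

**Theorem 4.7.** *Under hypothesis (H), the continuum iteration satisfies*
$$\lim_{k\to\infty}kG_k=dM.$$

**Proof.** *Upper bound on the sum.* Since $g_k\to0$, the term $Cg_k^{6/5}$ in lemma 4.6 is eventually at most $g_k/2$. Summing and using (11) and lemma 4.2, we get $\sum_{i\leqslant k}g_i\leqslant C\log k$. As $g_k$ decreases,
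$$g_k\leqslant\frac{C\log k}k,\qquad\sum_kg_k^{6/5}<\infty,\qquad\sum_{i<k}\varepsilon_i\leqslant C\sqrt{k\log k}.$$
A second summation of lemma 4.6 now gives
$$\sum_{i\leqslant k}g_i\leqslant dM\log k+C.\tag{15}$$

*Lower bound on each term.* We use a localized Cramér–Rao argument. Let $\sigma_\ell>0$ and $\delta=k^{-2/5}$. Choose a smooth cutoff $0\leqslant\chi\leqslant1$ that is supported in $B_\ell(2\delta)$, equals one on $B_\ell(\delta)$, and satisfies $|\nabla\chi|\leqslant C/\delta$. With $\theta=\theta^k$, set
$$Q=\int\chi^2\theta,\qquad W=\int\chi^2\theta|z|^2,\qquad I=\int\chi^2\theta|\nabla\log\theta|^2,\qquad J=\int\theta|\nabla\chi|^2.$$
Then $J\leqslant Ck^{4/5}$, and $Q=\sigma_\ell+O(k^{-1/10})$ by lemma 4.4. Integration by parts and lemma 4.5 give
$$I=-\int\chi^2\theta\,\Delta\log\theta-2\int\chi\theta\,\nabla\chi\cdot\nabla\log\theta\leqslant(dk+Ck^{3/5})Q+2\sqrt{IJ}.$$
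Hence $\sqrt I+2\sqrt J\leqslant\sqrt{dkQ}\,(1+Ck^{-1/10})$. On the other hand,
$$dQ=-\int z\cdot\nabla(\chi^2\theta)\leqslant\sqrt W\big(\sqrt I+2\sqrt J\big).$$
It follows that $W\geqslant d\sigma_\ell/k-Ck^{-11/10}$.

We have $\eta h(\theta/\widehat\theta)=\theta(1-\widehat u^2)-\eta-\eta\log(\theta/\widehat\theta)$, and $\theta/\widehat\theta\leqslant Ck^{d/2}$ on the ball by lemma 4.5. Therefore
$$\eta\int_{B_\ell(2\delta)}h(\theta/\widehat\theta)\geqslant(1-C\delta)W-C\delta^d\log k\geqslant\frac{d\sigma_\ell}k-Ck^{-11/10}.$$
Summing over $\ell$ and using (8), we obtain
$$g_k\geqslant\frac{dM}k-Ck^{-11/10}.\tag{16}$$

*Conclusion.* By (15) and (16), the series $\sum_k(g_k-dM/k)$ converges. For each $\lambda>1$, it follows that
$$\sum_{k/\lambda<i\leqslant k}g_i\to dM\log\lambda.$$
Monotonicity gives $\limsup kg_k\leqslant dM\lambda\log\lambda/(\lambda-1)$. Letting $\lambda\downarrow1$ and using (16), we get $kg_k\to dM$. Since $g_k\leqslant G_k\leqslant g_{k-1}$, the theorem follows. □

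**Corollary 4.8.** *Assume (H), and let $G_k^{(N)}$ be the energy error on the grid with $N^d$ points, started from the restriction of $\theta^0$. Then*
$$\lim_{k\to\infty}\lim_{N\to\infty}kG_k^{(N)}=dM.$$
*If $M>0$, no bound of order $o(1/k)$, and in particular no linear rate, holds uniformly in $N$.*

**Proof.** The update formulas extend the grid iterates to the torus. By induction on $k$ and convergence of Riemann sums, these extensions converge uniformly to $(x^k,\theta^k)$ as $N\to\infty$, and their energies converge as well.

It remains to show that the grid minima $\widehat E_N$ converge to $\widehat E$. We have $\limsup\widehat E_N\leqslant\widehat E+G_k$ for each $k$, and $G_k\to0$. Conversely, for $0<s<1$, the grid dual functionals at $s\widehat r$ converge to $\mathcal D(s\widehat r)\geqslant s\mathcal D(\widehat r)$. Letting $s\uparrow1$ gives $\liminf\widehat E_N\geqslant\widehat E$. Thus $G_k^{(N)}\to G_k$, and theorem 4.7 applies. □

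## 5. Examples

The first example exhibits the threshold explicitly. The second shows that, in dimensions $d\geqslant3$, point masses appear for all small $\eta$ whenever the limiting $\ell_1$ problem is nondegenerate and has a nonzero solution. In both, $\theta^0$ is constant.

### 5.1. Example 1

Take $m=1$, $b>1$ and
$$a=\sqrt2\,q,\qquad q(t)=\frac12+\frac1{2d}\sum_{i=1}^d\cos2\pi t_i.$$
Then $\mathcal C=[-1,1]$ and $\rho=\widehat r$. For $0\leqslant r<1$,
$$\mathcal D'(r)=b-r-2\eta r\Phi(r),\qquad\Phi(r)=\int\frac{q^2}{1-r^2q^2}.$$
As $r\uparrow1$, the function $\Phi$ is of order $(1-r)^{-1/2}$ for $d=1$, and of order $\log(1/(1-r))$ for $d=2$. Solving $\mathcal D'(\rho)=0$, we find that as $\eta\to0$,
$$1-\rho\asymp\eta^2\quad(d=1),\qquad\log\frac1{1-\rho}\asymp\frac1\eta\quad(d=2).$$
These are the orders in $\eta$ given by theorem 4.1.

For $d\geqslant3$, the value $\Phi(1)$ is finite. Put $\eta_c=(b-1)/(2\Phi(1))$. If $\eta>\eta_c$, then $\rho<1$ and the convergence is linear. If $\eta\leqslant\eta_c$, then (H) holds, and (4) and theorem 4.7 give
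$$\lim_{k\to\infty}kG_k=\frac{d(b-1)}2\Big(1-\frac\eta{\eta_c}\Big).$$

### 5.2. Example 2

Let $d\geqslant3$, $a\in C^3$ and $b\notin\mathcal C$, and let $r_0$ be the projection of $b$ onto $\mathcal C$. The function $u_{r_0}$ is the dual certificate of the $\ell_1$-penalized problem over measures. Suppose that it satisfies the conditions placed on $\widehat u$ in (H), a type of assumption familiar from sparse deconvolution [9]. We claim that (H) holds with $M>0$ for all sufficiently small $\eta$.

Write $\mathcal D_0(r)=b^{\mathsf T}r-\|r\|^2/2$. For $0<s<1$,
$$\mathcal D_0(\widehat r)\geqslant\mathcal D(\widehat r)\geqslant\mathcal D(sr_0)\to\mathcal D_0(sr_0)\qquad(\eta\to0).$$
Since $r_0$ maximizes the strongly concave function $\mathcal D_0$ on $\mathcal C$, it follows that $\widehat r\to r_0$.

Hence, for small $\eta$, the nonnegative function $1-\widehat u^2$ is uniformly strongly convex on fixed balls about the points where $|u_{r_0}|=1$, and it is bounded away from zero elsewhere. It dominates a fixed multiple of the squared distance to its minimizer in each ball. As $d\geqslant3$, this gives $\int\widehat\theta=O(\eta)$. By (4),
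$$M\to\frac12r_0^{\mathsf T}(b-r_0).$$
The limit is positive, because $b\notin\mathcal C$ and the origin is an interior point of $\mathcal C$. Thus $\rho=1$ for small $\eta$, and $|\widehat u|=1$ only at some of those minimizers. Nonsingularity of the Hessians and linear independence persist by continuity, which proves the claim.

## 6. Conclusions

The local convergence theorem of [3] holds in a global form, and the exact worst-case factor for the energy is $\rho=(1-\eta/\max\widehat\theta)^{1/2}$. For $C^2$ periodic kernels, with the focality parameter proportional to the cell volume, this factor is bounded away from one uniformly in the mesh in dimensions one and two. In higher dimensions the optimal variance can develop point masses, and under hypothesis (H) the continuum error is $(dM+o(1))/k$.

We have not determined the exact rate in the critical case $\rho=1$, $M=0$. There, under (H), our results show only that the error is $o(1/k)$ and does not decay linearly. Degenerate maxima of $|\widehat u|$ and domains with boundary also require a separate analysis.
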